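# NONNEGATIVE STEP SIZES CANNOT IMPROVE THE WORST-CASE RESIDUAL RATE OF EXTRAGRADIENT-LIKE METHODS, HOWEVER THEY ARE CHOSEN

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Many double-projection methods try to speed up the extragradient method by choosing its two step sizes separately and adaptively. We determine, up to an absolute constant, the best worst-case residual that any nonnegative step sizes can achieve on unconstrained monotone Lipschitz problems of unrestricted dimension. We construct one firmly nonexpansive operator on a Hilbert space and, for each $N$, one starting point within distance $1$ of a solution, such that every choice of the $2N$ nonnegative step sizes leaves a residual of order at least $N^{-1/2}$. The steps may be unbounded, have arbitrary ratios, and be chosen with full knowledge of the operator. A constant step attains this order. Our bound also grows with the use of long steps: on the same operator, a power-law schedule known to accelerate biaffine problems makes the residual diverge faster than any polynomial. The results carry over to smooth convex–concave saddle point problems.

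*Key words and phrases:* Variational inequality problem; Extragradient method; Line search; Long steps; Lower bound.

2010 *Mathematics Subject Classification.* 47J20, 47H05, 65K15, 90C33, 90C60.

## 1. INTRODUCTION

Let $\mathcal C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $\mathcal F:\mathcal H\to\mathcal H$. The variational inequality problem (VIP) is:

$$\text{Find } x^*\in\mathcal C \text{ such that } \langle \mathcal F(x^*),y-x^*\rangle\ge 0,\quad \forall y\in\mathcal C. \tag{1.1}$$

Korpelevich's extragradient method [12] is the constant-step case of the double-projection scheme

$$y_n=\mathcal P_{\mathcal C}(x_n-\lambda_n\mathcal F(x_n)),\qquad x_{n+1}=\mathcal P_{\mathcal C}(x_n-\alpha_n\mathcal F(y_n)).$$

Much of the later literature concerns the choice of $\lambda_n$ and $\alpha_n$; see, for example, [8, 9, 11, 19]. Our starting point is the method of Peyvand [18]. Its line search, related to that of Malitsky [17], takes the largest second step, below a cap, that satisfies

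$$\|\alpha_n\mathcal F(y_n)-\lambda_n\mathcal F(x_n)\|\le\sigma\|y_n-x_n\|.$$

The two steps are thus decoupled and may grow, and it is argued in [18] that this improves the rate of convergence. We ask how much the best possible choice of the two steps can gain.

For a lower bound it is enough to treat $\mathcal C=\mathcal H$. The scheme then reads

$$y_n=x_n-\lambda_n\mathcal F(x_n),\qquad x_{n+1}=x_n-\alpha_n\mathcal F(y_n),\qquad \lambda_n,\alpha_n\ge0, \tag{1.2}$$

and accuracy is measured by the residual $\|\mathcal F(x_N)\|$. The subgradient extragradient, Tseng, and projection and contraction methods also reduce to (1.2).

For monotone Lipschitz operators, a constant step gives the residual $O(N^{-1/2})$ [3, 7], and this is sharp for constant steps [6]. Anchored methods, which are not of the form (1.2), reach the optimal order $N^{-1}$ [14, 23]. Wu, Zheng, Cai and Luo [22] recently showed that step sizes alone almost close this gap on biaffine saddle point problems. They obtain $O(N^{-2/3+\varepsilon})$ with $\alpha_n=\lambda_n$, and $O(N^{-1+\varepsilon})$ with different steps. They also prove a lower bound of order $N^{-2/3-\varepsilon}$ for predetermined equal steps. For gradient descent, acceleration by step sizes does extend from quadratics to all smooth convex functions [1]; lower bounds for predetermined schedules are given in [10, 15].

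We show that no such extension is possible for (1.2). There are an absolute constant $c_0>0$ and a monotone, $1$-Lipschitz operator with $\mathcal F(0)=0$ with the following property. For each $N$ there is a point $x_0$ in the unit ball such that all nonnegative step sizes give

$$\|\mathcal F(x_N)\|^2\ \ge\ \frac{c_0}{N}\prod_{n=0}^{N-1}\Big(1+\frac{\alpha_n(\alpha_n+\lambda_n)}{N}\Big)^{1/80}. \tag{1.3}$$

This result has four main features.

1. The problem is fixed before the steps. Hence (1.3) covers every schedule, adaptive rule, randomized rule and line search, including rules that know $\mathcal F$ and make unlimited trial steps for free.
2. Nonnegativity is the only condition on the steps. In particular, the ratio $\alpha_n/\lambda_n$, whose freedom gives the near-optimal rate in [22], is unrestricted.
3. The bound matches the constant-step rate with no loss in the exponent and no logarithmic factor.
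4. The product in (1.3) shows that frequent long steps force divergence.

The result concerns the worst case over all dimensions, and our constant $c_0$ is extremely small. It does not exclude practical gains such as those reported in [18], and it does not cover negative steps, inertia, averaging or anchoring.

The operator has a linear part and a nonlinear part. On the linear part, acceleration requires many long steps. To prove this we average logarithms over the spectrum, as in [22]. The nonlinear part is a tree of small blocks, along one branch of which every long step amplifies a signal. Hard instances adapted to the long steps of a given schedule were used for gradient descent in [15]; here one instance must handle all schedules at once. We also use two classical tools: a chain of linear equations as a delay [16], and the summation of dissipation inequalities over connected systems [21].

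Section 2 contains the preliminary lemmas. Section 3 gives the construction and the main theorems. Section 4 applies them to known methods, and Section 5 concludes.

## 2. PRELIMINARIES

For a quantity evaluated at two points, $\Delta$ denotes the difference of its two values.

**Definition 2.1.** An operator $\mathcal F:\mathcal H\to\mathcal H$ is

a) *monotone* if $\langle\Delta\mathcal F,\Delta x\rangle\ge0$ for every pair of points;

b) *firmly nonexpansive* if $\langle\Delta\mathcal F,\Delta x\rangle\ge\|\Delta\mathcal F\|^2$ for every pair of points;

c) *sequentially weakly continuous* if $x_n\rightharpoonup x$ implies $\mathcal F(x_n)\rightharpoonup\mathcal F(x)$.

A firmly nonexpansive operator is $1$-Lipschitz and monotone, hence pseudo-monotone. We quote two known results.

**Lemma 2.1** ([7, Theorem 3.3]). *Let $\mathcal F$ be monotone and $L$-Lipschitz on a Euclidean space, with $\mathcal F(x^*)=0$. If $\lambda_n=\alpha_n=1/(\sqrt2L)$, then (1.2) gives $\|\mathcal F(x_N)\|\le 2L\|x_0-x^*\|/\sqrt{N+1}$.*

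**Lemma 2.2** ([2, Chapter 12]). *Let $\varphi$ be proper, convex and lower semicontinuous on a Hilbert space. Then $\operatorname{prox}_\varphi=(I+\partial\varphi)^{-1}$ is everywhere defined and firmly nonexpansive. The function $x\mapsto\min_p\{\varphi(p)+\frac12\|x-p\|^2\}$ is Fréchet differentiable, with gradient $I-\operatorname{prox}_\varphi$.*

Put $t_+=\max\{t,0\}$ and $\chi(t)=\min\{t_+,1\}$. Both functions are firmly nonexpansive on $\mathbb R$. Consequently, if $f=\chi(\psi-c/B)$ with a constant $B>0$, then

$$-\Delta f\,\Delta c\ \ge\ B(\Delta f)^2-B\,\Delta f\,\Delta\psi\ \ge\ \tfrac B2\big((\Delta f)^2-(\Delta\psi)^2\big). \tag{2.1}$$

The next two lemmas concern the polynomial $p(z)=1-\alpha z+\alpha\lambda z^2$, with $\alpha,\lambda\ge0$, which describes one step of (1.2) on a linear operator.

**Lemma 2.3.** *For all $z\in\mathbb C$, we have $|p(z)|\le\exp\big(-\alpha\operatorname{Re}z+3\alpha(\alpha+\lambda)|z|^2\big)$.*

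*Proof.* Let $E=\alpha(\alpha+\lambda)|z|^2$. If $E\le1$, then

$$|p(z)|^2\le1-2\alpha\operatorname{Re}z+2\alpha\lambda|z|^2+2\alpha^2|z|^2+2\alpha^2\lambda^2|z|^4\le1-2\alpha\operatorname{Re}z+4E,$$

and we use $1+t\le e^t$. If $E>1$, then $\alpha|z|\le E$, so $|p(z)|\le1+2E\le e^{2E}\le e^{-\alpha\operatorname{Re}z+3E}$. ∎

For $0<u<1$ let $z(u)=u+\mathrm i\sqrt{u(1-u)}$, so that $\operatorname{Re}z(u)=|z(u)|^2=u$. Direct expansion gives

$$|p(z(u))|^2=\big(1-(\alpha\lambda+2-\alpha)u\big)^2+(\alpha-2)^2u(1-u). \tag{2.2}$$

**Lemma 2.4.** *Let $N\ge1$. Put $\gamma=\min\{1,\alpha\lambda/N\}$ if $\alpha\le16\lambda$, and $\gamma=0$ otherwise. Then*

$$\int_0^1\log\Big|p\Big(z\Big(\frac t{2N}\Big)\Big)\Big|^2dt\ \ge\ \frac1{40}\log\Big(1+\frac{\alpha(\alpha+\lambda)}N\Big)-4\gamma-\frac9N.$$

*Proof.* Let $A=(\alpha-2)^2/(4N)$ and $B=(\alpha\lambda+2-\alpha)_+/(2N)$. By (2.2), the integral is at least

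$$J=\int_0^1\log\big((1-Bt)^2+At\big)\,dt.$$

We claim that

$$J\ge\tfrac15\log(1+A+B)-4\min\{B,1\}\,\mathbf 1_{\{A\le4B\}}. \tag{2.3}$$

If $A>4B$, then $(1-Bt)^2+At\ge1+\frac25t(A+B)$, and concavity of the logarithm gives (2.3). If $A\le4B$ and $B\le1$, then $J\ge2B\int_0^1\log(1-t)\,dt=-2B$, while the right side of (2.3) is at most $-3B$. If $A\le4B$ and $B>1$, then

$$J\ge2\log B+2\int_0^1\log|t-1/B|\,dt\ge2\log B-2-2\log2\ge\tfrac15\log(6B)-4.$$

This proves (2.3).

Next, $4N(A+B)\ge\alpha^2-6\alpha+8+2\alpha\lambda\ge\frac12\alpha(\alpha+\lambda)-10$. Hence

$$\log(1+A+B)\ge\frac18\log\Big(1+\frac{\alpha(\alpha+\lambda)}N\Big)-\frac5{2N}.$$

It remains to bound the last term of (2.3). If $\alpha\lambda<2$, then $4B\le8/N$. If $\alpha\lambda\ge2$, then $B\le\alpha\lambda/N$. In that case the conditions $B>0$ and $A\le4B$ imply $\alpha^2\le8\alpha\lambda+12\le16\alpha\lambda$, so the term is at most $4\gamma$ in absolute value. ∎

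## 3. THE PROPOSED OPERATOR AND CONVERGENCE ANALYSIS

Throughout this section, $C$ denotes absolute constants, $\epsilon=1/400$, and $\Lambda_0$ is a sufficiently large absolute power of two. The constants $C$ do not depend on $\Lambda_0$.

Fix a power of two $\Lambda\ge\Lambda_0$, and let $\mathcal R$ be the set of powers of two $R\ge\Lambda^\epsilon$. Every $R\in\mathcal R$ is then large and satisfies $\Lambda\le R^{400}$. We first build an operator $\mathcal G_\Lambda$ that reacts to steps of scale $\Lambda$.

---

**Construction 1**

The coordinates are grouped into nodes, which form a countable forest. Each node $\mu$ has a *size* $R_\mu\in\mathcal R$, a *threshold* $h_\mu>0$, a distinguished coordinate $r_\mu$, and a *signal*

$$s_\mu=\chi(r_\mu/h_\mu-1).$$

**Step 1 (roots).** For each $R\in\mathcal R$ there is one root $\mu$, with $R_\mu=R$ and $h_\mu=1$. Its only coordinate is $r_\mu$, with weight $1/R$. The corresponding component of $\mathcal G_\Lambda$ is $s_\mu/R^5$. Set $Q_\mu=1/(2R^6)$.

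**Step 2 (children).** A node $\mu$ of size $R$ has one child $\nu$ for each label $(k,d,b,h_\nu,R_\nu)$ with

$$k\in\{0,\dots,\Lambda-1\},\quad d,\,100b\in\{0,\dots,R^5-1\},\quad h_\nu\in\{2^j\Lambda/128:j=0,1,\dots\},\quad R_\nu\in\mathcal R.$$

Let $M=k^2$ and $\rho=k/R^3$. The coordinates of $\nu$ are $\xi_1,\dots,\xi_M,c,v,q$ and $r=r_\nu$. Put $\xi_0=s_\mu$ and

$$\psi=\chi(3\xi_M-1),\qquad f_1=\chi(\psi-c/R^5),\qquad \phi=\chi\big(\psi+100R^5(\psi-f_1)-d\big),$$

$$f_2=\chi(\phi-v/R^5),\qquad w=\tfrac\Lambda8(v-b-q-r)_+,$$

$$P_\nu=\frac{Q_\mu}{256R^{10}h_\nu R_\nu},\qquad Q_\nu=\frac{P_\nu h_\nu^2}{2R^{20}R_\nu^5}.$$

The components and weights of $\nu$ are as follows.

| Coordinate | Component of $\mathcal G_\Lambda$ | Weight |
|---|---|---|
| $\xi_j$, $1\le j\le M$ | $\rho(\xi_j-\xi_{j-1})$ | $2P_\nu/\rho$ |
| $c$ | $-f_1$ | $P_\nu/(9R^5)$ |
| $v$ | $-f_2+w$ | $P_\nu/R^{20}$ |
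| $q$ | $8q-w$ | $P_\nu/R^{20}$ |
| $r$ | $h_\nu s_\nu/R_\nu^5-w$ | $P_\nu/R^{20}$ |

**Step 3 (space and starting point).** Let $\mathcal H_\Lambda$ be the $\ell^2$ space with these coordinates and weights. Let $x^\Lambda$ have value $4$ at every root and $0$ elsewhere.

---

The definitions give, for a node $\mu$ and its children $\nu$,

$$\sum_{\nu}P_\nu\le Q_\mu,\qquad Q_\nu\ge\frac{\Lambda\,Q_\mu}{R_\mu^{31}R_\nu^6},\qquad \|x^\Lambda\|^2\le32\Lambda^{-\epsilon}. \tag{3.1}$$

For the first inequality, note that there are $\Lambda R^{10}$ triples $(k,d,b)$, that $\sum1/h_\nu=256/\Lambda$ over the allowed thresholds, and that $\sum_{R'\in\mathcal R}1/R'\le1$.

**Remark 3.1.** The chain $\xi$ delays the parent's signal, and the clock $c$ refines the delay. With the right label, $v$ starts moving towards the barrier $b$ just before a long step. The extrapolated point crosses the barrier, and the resulting force $w$ throws $r$ above its threshold. The coordinate $q$ prevents earlier steps from neutralizing this effect. The throw gains a factor of order $\Lambda^2$ in $Q_\nu$, while providing for all possible delays costs only a factor $\Lambda$, up to powers of the sizes.

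We first show that the operator is well defined.

**Lemma 3.1.** *The operator $\Lambda^{-1}\mathcal G_\Lambda$ maps $\mathcal H_\Lambda$ into itself, vanishes at $0$, and is firmly nonexpansive.*

*Proof.* All components vanish at $0$. Fix two points. For a finite set of coordinates, call the weighted sum of $\Delta\mathcal G_\Lambda\,\Delta x-\Lambda^{-1}(\Delta\mathcal G_\Lambda)^2$ over this set its *excess*. A root $\mu$ has excess at least $Q_\mu(\Delta s_\mu)^2$.

Let $\nu$ be a child of $\mu$. We have $2\rho\le\Lambda$ and

$$2\sum_{j=1}^M(\Delta\xi_j-\Delta\xi_{j-1})\Delta\xi_j=(\Delta\xi_M)^2-(\Delta\xi_0)^2+\sum_{j=1}^M(\Delta\xi_j-\Delta\xi_{j-1})^2.$$

So the excess of $\xi$ is at least $P_\nu\big((\Delta\xi_M)^2-(\Delta s_\mu)^2\big)$, also when $M=0$. By (2.1), the excess of $c$ is at least $\frac{P_\nu}{36}\big((\Delta f_1)^2-2(\Delta\psi)^2\big)$. Since $|\Delta\psi|\le3|\Delta\xi_M|$, the sum of these two bounds is at least

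$$-P_\nu(\Delta s_\mu)^2+\tfrac{P_\nu}{36}\big((\Delta\psi)^2+(\Delta f_1)^2\big). \tag{3.2}$$

On the coordinates $(v,q,r)$, the unweighted inner product of $\Delta\mathcal G_\Lambda$ and $\Delta x$ is at least

$$\tfrac{R^5}2\big((\Delta f_2)^2-(\Delta\phi)^2\big)+8(\Delta q)^2+\tfrac{h_\nu^2}{R_\nu^5}(\Delta s_\nu)^2+\tfrac8\Lambda(\Delta w)^2.$$

The unweighted squared norm of $\Delta\mathcal G_\Lambda$ on these coordinates is at most

$$2(\Delta f_2)^2+128(\Delta q)^2+\tfrac{2h_\nu^2}{R_\nu^{10}}(\Delta s_\nu)^2+6(\Delta w)^2.$$

Their excess is therefore at least $Q_\nu(\Delta s_\nu)^2-\frac{P_\nu}{2R^{15}}(\Delta\phi)^2$. Also $(\Delta\phi)^2\le R^{11}\big((\Delta\psi)^2+(\Delta f_1)^2\big)$. Together with (3.2), this shows that the excess of $\nu$ is at least

$$Q_\nu(\Delta s_\nu)^2-P_\nu(\Delta s_\mu)^2.$$

Let $\mathcal T$ be a finite set of nodes closed under taking parents. By (3.1), its total excess is nonnegative:

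$$\|\Delta\mathcal G_\Lambda\|_{\mathcal T}^2\le\Lambda\langle\Delta\mathcal G_\Lambda,\Delta x\rangle_{\mathcal T}. \tag{3.3}$$

Comparison with the point $0$ gives $\|\mathcal G_\Lambda(x)\|_{\mathcal T}\le\Lambda\|x\|$. Letting $\mathcal T$ exhaust the forest proves the lemma. ∎

For the operator $\Lambda^{-1}\mathcal G_\Lambda$, iteration (1.2) becomes

$$y_i=x_i-l_i\mathcal G_\Lambda(x_i),\qquad x_{i+1}=x_i-a_i\mathcal G_\Lambda(y_i),\qquad a_i=\frac{\alpha_i}\Lambda,\quad l_i=\frac{\lambda_i}\Lambda. \tag{3.4}$$

We call step $i$ *$\Lambda$-long* if $l_i\ge1$ and $a_il_i\ge1$. A node $\mu$ is *charged* if $r_\mu\ge4h_\mu$, and *at rest* if all its coordinates vanish.

The evolution of a node does not depend on its descendants. A child at rest remains at rest as long as its parent's signal vanishes at the points $x_i$ and $y_i$.

In the next three lemmas, $x_0\in\mathcal H_\Lambda$ is any point at which a node $\mu$, of size $R$, is charged and all its children are at rest. For a given $n\ge0$ and $0\le i\le n$, we write

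$$t_i=\sum_{j<i}a_j,\qquad \tau_i=t_n-t_i.$$

The $r_\mu$-component of $\mathcal G_\Lambda$ never exceeds $h_\mu/R^5$. Hence

$$s_\mu(x_i)=1\ \text{ if } t_i\le R^5,\qquad s_\mu(y_i)=1\ \text{ if } t_i+l_i\le R^5. \tag{3.5}$$

**Lemma 3.2.** *Suppose that $\sum_{i<n}a_i(a_i+l_i)\le2R^4$. Consider a child of $\mu$ with $k\ge R$, and put $T=kR^3$. Then*

*(i) $\psi(x_n)=0$ if $t_n\le T-R^4$;*

*(ii) $\psi(x_n)=1$ if $T+R^4\le t_n\le T+4R^4$.*

*Proof.* Identify $\xi$ with the polynomial $\sum_{j=1}^M\xi_j\zeta^{j-1}$ modulo $\zeta^M$, and set $z=\rho(1-\zeta)$. The $\xi$-component of $\mathcal G_\Lambda$ is then $z\xi-\rho s_\mu$. With $p_i=1-a_iz+a_il_iz^2$, we get

$$\xi(x_{i+1})=p_i\,\xi(x_i)+\rho a_is_\mu(y_i)-\rho a_il_is_\mu(x_i)z.$$

Let $\Pi_i=p_i\cdots p_{n-1}$, with $\Pi_n=1$. Let $K_i$, $K_i'$ and $U_i$ be the Taylor coefficients of $\zeta^{M-1}$ in $\rho\Pi_i$, $\rho z\Pi_i$ and $\Pi_i/(1-\zeta)$, respectively. Then

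$$\xi_M(x_n)=\sum_{i<n}\big(a_is_\mu(y_i)K_{i+1}-a_il_is_\mu(x_i)K'_{i+1}\big). \tag{3.6}$$

Since $\rho(a_i-a_il_iz)=(1-p_i)/(1-\zeta)$, we also have

$$a_iK_{i+1}-a_il_iK'_{i+1}=U_{i+1}-U_i. \tag{3.7}$$

We now estimate these coefficients. Put $\theta=\tau_i/T$. In both (i) and (ii) we have $0\le\theta\le5$, because $T\ge R^4$. Use Lemma 2.3 together with

$$\rho T=M,\qquad \rho^2=M/R^6,\qquad 2(1-\operatorname{Re}\zeta)=|1-\zeta|^2+1-|\zeta|^2.$$

This gives

$$|\Pi_i(\zeta)|\le\exp\Big(M\Big[\frac\theta2(|\zeta|^2-1)-\Big(\frac\theta2-\frac6{R^2}\Big)|1-\zeta|^2\Big]\Big). \tag{3.8}$$

We apply (3.8) on three kinds of circles.

- If $\theta<1/8$ and $|\zeta|=2$, then $|\Pi_i\zeta^{-M}|\le e^{-M/4}\le e^{-R}$.
- If $\theta\ge1/8$ and $|\tau_i-T|\ge R^4$, take $|\zeta|=e^{1/k}$ when $\theta<1$, and $|\zeta|=e^{-1/k}$ when $\theta>1$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we get $|\Pi_i\zeta^{-M}|\le e^{2\theta-k|1-\theta|}\le e^{10-R}$.
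- If $\theta\ge1/8$ and $|\zeta|=1$, then $|\Pi_i|\le e^{-M|1-\zeta|^2/32}$. The mean of this bound over the circle is at most $C/k$.

On circles of the first two kinds, $1/(2k)\le|1-\zeta|\le3$. Recall that $k,\rho\le\Lambda$, and that $\Pi_i\zeta^{-M}/(1-\zeta)$ has residue $-1$ at $\zeta=1$. With $\eta=C\Lambda^2e^{-R}$, Cauchy's formula gives

$$|K_i|,\ \ |K_i'|,\ \ \big|U_i-\mathbf 1_{\{\tau_i<T\}}\big|\ \le\ \eta\qquad\text{if }|\tau_i-T|\ge R^4. \tag{3.9}$$

Circles of the first and third kinds give, for every $i$,

$$|K_i|\le C/R^3+\eta. \tag{3.10}$$

Set $\eta'=(5\Lambda R^3+2R^4)\eta$, which bounds $\eta\sum_{i<n}(a_i+a_il_i)$. Since $\Lambda\le R^{400}$, both $\eta$ and $\eta'$ tend to zero as $R\to\infty$.

In case (i), (3.9) applies to every term of (3.6). Thus $|\xi_M(x_n)|\le\eta'\le1/3$ and $\psi(x_n)=0$.

In case (ii), let $j\le n$ be the first index with $t_j\ge5R^4$, or $j=n$ if there is none. Then $\tau_j\le T-R^4$ and $\tau_0\ge T+R^4$. The terms of (3.6) with $i\ge j$ contribute at most $\eta'$ in absolute value. For $i<j$, (3.5) gives $s_\mu(x_i)=1$, and it gives $s_\mu(y_i)=1$ unless $l_i>R^4$. The sum of $a_i$ over the exceptional indices is at most $2$. By (3.7), (3.9) and (3.10),

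$$|\xi_M(x_n)-1|\le|U_j-U_0-1|+2(C/R^3+\eta)+\eta'\le1/3.$$

Hence $\psi(x_n)=1$. ∎

The next lemma shows that some child switches on just before step $n$.

**Lemma 3.3.** *Suppose that*

$$\sum_{i<n}\big(\Lambda^{-2}+a_i(a_i+l_i)\big)\le R. \tag{3.11}$$

*Then there are $k$ and $d$ such that every child of $\mu$ with these labels satisfies:*

*(i) $f_1(x_n)\ge1/2$ and $\phi(x_n)=1$;*

*(ii) $\phi(x_i)=0$ whenever $\tau_i>1/20$;*

*(iii) $\phi(y_i)=0$ whenever $\tau_i\ge4R^4$.*

*Proof.* Since $a_i\le\Lambda(\Lambda^{-2}+a_i^2)$, we have $t_n\le\Lambda R$. Call $i<n$ *ordinary* if $l_i\le R^2$. By (3.11), the sum of $a_i$ over the other indices is at most $1/R$.

If $t_n<3R^4$, take $k=0$. Otherwise take $k=\lfloor t_n/R^3\rfloor-2R$, so that $R\le k<\Lambda$ and $0\le t_n-kR^3-2R^4<R^3$.

The point $y_i$ is obtained from $x_i$ by one step of (3.4) with parameters $(a,l)=(l_i,0)$. If $i$ is ordinary, this modified sequence of steps satisfies $\sum a(a+l)\le R+R^4\le2R^4$. We can therefore apply Lemma 3.2, or (3.5) when $k=0$, both to the points $x_i$ and to the ordinary points $y_i$. At all these points,

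$$\psi=0\ \text{ if }\tau_i\ge4R^4,\qquad \psi=1\ \text{ if }\tau_i\le R^4. \tag{3.12}$$

The evolution of $(\xi,c)$ depends on no label other than $k$. Since $0\le f_1\le1$, the numbers $c(x_i)$ are nonnegative and nondecreasing, and $c(x_i)\le c(y_i)\le c(x_i)+l_i$. Wherever $c\ge0$, we have

$$f_1=(\psi-c/R^5)_+,\qquad \phi=\chi\big(\psi+100\min\{c,R^5\psi\}-d\big). \tag{3.13}$$

By (3.12), an ordinary step with $\tau_i\ge4R^4$ does not change $c$. Hence $c(x_n)\le4R^4+1/R$. The label $d=\lfloor100c(x_n)\rfloor$ is therefore allowed, and (i) follows from (3.12) and (3.13).

If no index satisfies $\tau_i>1/20$, we are done. Otherwise let $j$ be the last such index. Then $\tau_j\le1/20+\sqrt R\le R^4$. For ordinary $i\ge j$ we have $\psi(y_i)=1$ and $c(y_i)\le R^5/2$, so $f_1(y_i)\ge1/2$. Consequently,

$$c(x_n)-c(x_j)\ge\tfrac12\big(\tfrac1{20}-\tfrac1R\big)\ge\tfrac1{50}.$$

Thus $100c(x_i)<d-1$ for all $i\le j$, and (3.13) gives (ii).

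If $\tau_i\ge4R^4$, then $f_1(x_i)=0$, so $c(y_i)=c(x_i)$. The same inequality now gives (iii). ∎

We can now show that a long step passes the charge to a child.

**Lemma 3.4.** *Suppose that (3.11) holds and that step $n$ is $\Lambda$-long. For every $R'\in\mathcal R$, there is a child $\nu$ of $\mu$, of size $R'$, which is charged at $x_{n+1}$ and satisfies $s_\nu(x_i)=s_\nu(y_i)=0$ for $0\le i\le n$.*

*Proof.* Take $k,d$ from Lemma 3.3. We first follow $(v,q,r)$ with the term $h_\nu s_\nu/R_\nu^5$ deleted. At the end we choose $h_\nu$ so that this term vanishes at all the points used. Write $v_i,q_i,r_i$ for the values at $x_i$.

Let $j\le n$ be the first index with $\tau_j\le1/20$. Define

$$\tilde v_0=0,\qquad \tilde v_{i+1}=\tilde v_i+a_i\chi\big(\phi(y_i)-\tilde v_i/R^5\big)\quad(i<j),\qquad v_*=\tilde v_j.$$

This sequence is nondecreasing, and $v_*\le4R^4$ by Lemma 3.3 (iii). Choose the label $b$ with

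$$v_*+\tfrac1{20}\le b\le v_*+\tfrac3{50}.$$

By Lemma 3.3 (ii) and induction, $(v,q,r)=(\tilde v_i,0,0)$ at both $x_i$ and $y_i$ for $i<j$. Hence $(v_j,q_j,r_j)=(v_*,0,0)$.

For $j\le i\le n$, put $\delta_i=t_i-t_j\le1/20$. We claim that

$$r_i\ge0,\qquad q_i\ge(1-8\delta_i)r_i,\qquad v_*\le v_i+r_i\le v_*+\delta_i. \tag{3.14}$$

This holds for $i=j$. If it holds for $i$, then $w(x_i)=0$. The values of $(v,q,r)$ at $y_i$ are therefore

$$\big(v_i+l_if_2(x_i),\ (1-8l_i)q_i,\ r_i\big),$$

and we obtain

$$\begin{aligned}
r_{i+1}&=r_i+a_iw(y_i),\\
q_{i+1}&=(1-8a_i+64a_il_i)q_i+a_iw(y_i),\\
v_{i+1}+r_{i+1}&=v_i+r_i+a_if_2(y_i).
\end{aligned} \tag{3.15}$$

For $i<n$ we have $a_i\le1/20$ and $(1-8a_i)(1-8\delta_i)\ge1-8\delta_{i+1}$. Since $w\ge0$ and $0\le f_2\le1$, (3.14) follows for $i+1$.

At $x_n$ we have $\phi=1$ and $v_n\le R^5/2$, so $f_2(x_n)\ge1/2$. Moreover, $q_n\ge r_n/2$ and $l_n\ge1$. Thus, at $y_n$,

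$$v-b-q-r\ \ge\ \tfrac12l_n-\tfrac3{50}-2r_n+\tfrac72l_nr_n\ \ge\ l_n\big(\tfrac14+r_n\big).$$

Since $a_nl_n\ge1$, it follows that

$$r_{n+1}\ge\tfrac\Lambda8\big(\tfrac14+r_n\big).$$

Let $h_\nu$ be the smallest allowed threshold that is at least $r_n$. Then $4h_\nu\le\max\{\Lambda/32,\,8r_n\}\le r_{n+1}$. Also $r\le h_\nu$ at $x_i$ and $y_i$ for every $i\le n$, so $s_\nu$ vanishes at these points. The trajectory we followed is therefore the true one up to $x_{n+1}$, whatever the value of $R_\nu$. ∎

Repeating this argument gives a lower bound in terms of the number of long steps.

**Lemma 3.5.** *Run $N$ steps of (3.4) from $x_0=x^\Lambda$. Suppose that $m$ of them are $\Lambda$-long. Let $I_0,\dots,I_m$ be the consecutive, possibly empty, blocks of the remaining indices, and put $S_j=\sum_{i\in I_j}\big(\Lambda^{-2}+a_i(a_i+l_i)\big)$. Then*

$$\|\Lambda^{-1}\mathcal G_\Lambda(x_N)\|^2\ge\Lambda^{m-3}\prod_{j=0}^m\big(2\Lambda^\epsilon(1+S_j)\big)^{-37}.$$

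*Proof.* Let $n_1<\dots<n_m$ be the long steps, and set $n_0=-1$. Let $R_j$ be the smallest power of two that is at least $\Lambda^\epsilon(1+S_j)$.

We find nodes $\nu_0,\dots,\nu_m$, each a child of the preceding one, with the following properties: $\nu_j$ has size $R_j$, is charged at $x_{n_j+1}$, and has zero signal at $x_i,y_i$ for all $i\le n_j$.

Take for $\nu_0$ the root of size $R_0$. Once $\nu_j$ is found, its children are at rest up to and including $x_{n_j+1}$. If $j<m$, Lemma 3.4, started from that point, supplies $\nu_{j+1}$. By (3.1),

$$Q_{\nu_m}\ge\tfrac12\Lambda^mR_m^{-6}\prod_{j<m}R_j^{-37}.$$

Finally, apply Lemma 3.3 to $\nu_m$ and the block $I_m$. It gives a child $\nu$ with $f_1(x_N)\ge1/2$, and we may take $h_\nu=\Lambda/128$ and $R_\nu=R_m$. The $c$-component of this child yields

$$\|\mathcal G_\Lambda(x_N)\|^2\ge\frac{P_\nu}{36R_m^5}=\frac{Q_{\nu_m}}{72\Lambda R_m^{16}}\ge\Lambda^{m-1}\prod_{j=0}^mR_j^{-37}.$$

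Since $R_j\le2\Lambda^\epsilon(1+S_j)$, the lemma follows. ∎

We now combine all scales with a linear operator.

**Theorem 3.6.** *There are a constant $c_0>0$, a separable real Hilbert space $\mathcal H$, and a firmly nonexpansive, sequentially weakly continuous operator $\mathcal F:\mathcal H\to\mathcal H$ with $\mathcal F(0)=0$, for which the following hold.*

*(i) For each $N\ge1$ there is $x_0$ with $\|x_0\|\le1$ such that, for all $\lambda_n,\alpha_n\ge0$, iteration (1.2) satisfies*

$$\|\mathcal F(x_N)\|^2\ge\frac{c_0}N\prod_{n=0}^{N-1}\Big(1+\frac{\alpha_n(\alpha_n+\lambda_n)}N\Big)^{1/80}. \tag{3.16}$$

*Moreover, $\|\mathcal F\|^2\ge c_0/N$ at each of the points $x_0,\dots,x_N,y_0,\dots,y_{N-1}$.*

*(ii) There is a single $x_0$ with $\|x_0\|\le1$ such that (3.16), with $c_0$ replaced by $c_0/\log^2(15N)$, holds for all $N\ge1$ and all $\lambda_n,\alpha_n\ge0$.*

*Proof.* Regard $L^2((0,1);\mathbb C)$ as a real Hilbert space, and let $\mathcal A$ be multiplication by $z(u)$. It is firmly nonexpansive because $\operatorname{Re}z(u)=|z(u)|^2$. Define

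$$\mathcal H=L^2((0,1);\mathbb C)\oplus\bigoplus_\Lambda\mathcal H_\Lambda,\qquad \mathcal F=\mathcal A\oplus\bigoplus_\Lambda\Lambda^{-1}\mathcal G_\Lambda,$$

where $\Lambda$ runs over the powers of two that are at least $\Lambda_0$.

By Lemma 3.1, $\mathcal F$ is firmly nonexpansive and $\mathcal F(0)=0$. Each component of each $\mathcal G_\Lambda$ is a continuous function of finitely many coordinates. Since $\mathcal A$ is bounded and linear, and $\mathcal F$ is bounded on bounded sets, $\mathcal F$ is sequentially weakly continuous.

(i) Let $x_0$ have the components $\sqrt N\,\mathbf 1_{(0,1/(2N))}$ and $x^\Lambda$. By (3.1), $\|x_0\|^2\le\frac12+32\sum_\Lambda\Lambda^{-\epsilon}\le1$. Given the step sizes, put

$$g_n=\alpha_n(\alpha_n+\lambda_n),\qquad \Theta=\sum_{n<N}\log\Big(1+\frac{g_n}N\Big),\qquad \Gamma=\sum_{\substack{n<N\\ \alpha_n\le16\lambda_n}}\min\Big\{1,\frac{\alpha_n\lambda_n}N\Big\}.$$

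Set $\Gamma_0=32\Lambda_0^2$ and $c_0=\frac14e^{-10-4\Gamma_0}$. We must show that $\|\mathcal F(x_N)\|^2\ge c_0e^{\Theta/80}/N$.

**Case 1: $\Gamma\le\Gamma_0$ or $\Theta\ge320\Gamma$.** Let $p_n(z)=1-\alpha_nz+\alpha_n\lambda_nz^2$. We keep only the linear part. Jensen's inequality and Lemma 2.4 give

$$\|\mathcal F(x_N)\|^2\ge\frac1{4N}\int_0^1t\prod_{n<N}\Big|p_n\Big(z\Big(\frac t{2N}\Big)\Big)\Big|^2dt\ge\frac1{4N}\exp\Big(\frac\Theta{40}-4\Gamma-10\Big). \tag{3.17}$$

Under either assumption, this implies the required bound.

**Case 2: $\Gamma>\Gamma_0$ and $\Theta<320\Gamma$.** We first select a scale with many long steps. Let $m_\Lambda$ be the number of $\Lambda$-long steps.

Suppose that $\alpha_n\le16\lambda_n$ and that $X=\min\{\alpha_n\lambda_n,N\}$ is at least $16\Lambda_0^2$. Choose the power of two $\Lambda$ with $16\Lambda^2\le X<64\Lambda^2$. Then $\lambda_n^2\ge\alpha_n\lambda_n/16\ge\Lambda^2$, so step $n$ is $\Lambda$-long. Therefore

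$$\Gamma\le16\Lambda_0^2+64\sum_{\Lambda_0\le\Lambda\le\sqrt N/4}\frac{m_\Lambda\Lambda^2}N.$$

Since $\Gamma>\Gamma_0$, the last sum is at least $\Gamma/128$. Over the same range, $\sum(\Lambda^{-\epsilon}+\Lambda^2/N)\le1$. Hence some $\Lambda$ in this range, with $m=m_\Lambda$, satisfies

$$\frac{m\Lambda^2}N\ge\frac\Gamma{128}\Big(\Lambda^{-\epsilon}+\frac{\Lambda^2}N\Big).$$

For this $\Lambda$,

$$\Gamma\le128m,\qquad \frac{\Gamma N}{\Lambda^2}\le128m\Lambda^\epsilon. \tag{3.18}$$

In particular, $m\ge13$ and $\Theta/80\le512m$.

Next we bound the product in Lemma 3.5. There $S_j=\Lambda^{-2}\sum_{n\in I_j}(1+g_n)$. Put $S_j'=\Lambda^{-2}\sum_{n\in I_j}(1+\min\{g_n,N\})$. Since $g_n\le\min\{g_n,N\}(1+g_n/N)$, we have

$$1+S_j\le(1+S'_j)\prod_{n\in I_j}\Big(1+\frac{g_n}N\Big).$$

From $\min\{t,1\}\le2\log(1+t)$ and (3.18),

$$\sum_{j=0}^mS_j'\le\frac{N(1+2\Theta)}{\Lambda^2}\le Cm\Lambda^\epsilon.$$

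The inequality of arithmetic and geometric means, together with $\Theta\le Cm$, now gives

$$\prod_{j=0}^m(1+S_j)\le e^\Theta(1+C\Lambda^\epsilon)^{m+1}\le(C\Lambda^\epsilon)^{m+1}.$$

Since $74\epsilon<1/4$ and $\Lambda_0$ is large, Lemma 3.5 yields

$$\|\mathcal F(x_N)\|^2\ge\Lambda^{m-3}(C\Lambda^{2\epsilon})^{-37(m+1)}\ge\Lambda^{m-3-(m+1)/4}\ge\Lambda^{m/2}\ge e^{\Theta/80}.$$

This proves (3.16).

Each earlier point $x_n$ is the $N$-th iterate for another choice of steps, obtained by padding with zeros. The same is true of $y_n$, after replacing step $n$ by $(\lambda,\alpha)=(0,\lambda_n)$. This proves the last assertion of (i).

(ii) Replace the first component of $x_0$ by $\big(u\log^2(e^2/u)\big)^{-1/2}$. Its squared norm is $1/2$, and its square is at least $N/\log^2(15N)$ on $(0,1/(2N))$. Thus (3.17) holds with the additional factor $1/\log^2(15N)$. Case 2 does not involve this component. ∎

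We finish with two modifications. The second uses the representations of monotone operators introduced by Krauss [13] and Fitzpatrick [5].

**Theorem 3.7.** *(i) For each fixed $N$, the conclusion of Theorem 3.6 (i) holds, with the same $c_0$, for a firmly nonexpansive operator that vanishes at $0$ and acts on a finite-dimensional space depending on $N$.*

*(ii) For every firmly nonexpansive $\mathcal F:\mathcal H\to\mathcal H$, there is a differentiable convex–concave function $\Phi$ on $\mathcal H\times\mathcal H$ such that $\widehat{\mathcal F}=(\nabla_x\Phi,-\nabla_y\Phi)$ is firmly nonexpansive and*

$$\widehat{\mathcal F}(x,x)=(\mathcal F(x),\mathcal F(x)).$$

*Consequently, the lower bounds of Theorem 3.6 and of part (i) hold for smooth convex–concave problems with the saddle point $(0,0)$, started at $(x_0,x_0)$.*

*Proof.* (i) In Case 2 above, $\Lambda\le\sqrt N$, $m\le N$ and $\Theta<320N$. Thus all $g_n$, and all sizes $R_j$ in Lemma 3.5, are bounded in terms of $N$ alone. In (3.15),

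$$0\le a_iw(y_i)\le\tfrac\Lambda8a_il_i(1+8q_i).$$

So $q_i$, $r_i$ and the selected thresholds are also bounded in terms of $N$. Only finitely many nodes can therefore be used, whatever the steps. Retain these nodes and their ancestors. Their evolution is unchanged, and the restricted operator is firmly nonexpansive by (3.3).

For the linear part, replace Lebesgue measure by the $(N+1)$-point Gauss–Legendre measure on $(0,1/(2N))$. Its weights are positive, and it integrates polynomials of degree at most $2N+1$ exactly. By (2.2), the integrand in (3.17) is such a polynomial. Hence this integral and the norm of the initial component are unchanged.

(ii) Write $p_x=x-\mathcal F(x)$ and $q_x=\mathcal F(x)$, and define

$$\varphi(p,q)=\sup_{x\in\mathcal H}\big\{\langle p,q_x\rangle+\langle p_x,q\rangle-\langle p_x,q_x\rangle\big\}.$$

Firm nonexpansiveness means that $\langle p_x-p_{x'},q_x-q_{x'}\rangle\ge0$. So at $(p_x,q_x)$ the supremum is attained at $x$. Thus $\varphi$ is proper, convex and lower semicontinuous, and $(q_x,p_x)\in\partial\varphi(p_x,q_x)$. Equivalently, $\operatorname{prox}_\varphi(x,x)=(p_x,q_x)$. Put

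$$\Phi(x,y)=\min_{p,q}\big\{\varphi(p,q)+\tfrac12\|x-p\|^2+\tfrac12\|q\|^2-\langle q,y\rangle\big\}.$$

The minimized expression is jointly convex in $(x,p,q)$ and affine in $y$, so $\Phi$ is convex–concave. By Lemma 2.2, $\widehat{\mathcal F}(x,y)=(x-p,q)$, where $(p,q)=\operatorname{prox}_\varphi(x,y)$. This gives the stated formula on the diagonal. Moreover,

$$\langle\Delta\widehat{\mathcal F},\Delta(x,y)-\Delta\widehat{\mathcal F}\rangle=\langle\Delta(x-p),\Delta p\rangle+\langle\Delta(y-q),\Delta q\rangle\ge0,$$

because $\operatorname{prox}_\varphi$ is firmly nonexpansive. Finally, the iterates for $\widehat{\mathcal F}$ started at $(x_0,x_0)$ are $(x_n,x_n)$. ∎

## 4. CONSEQUENCES AND EXAMPLES

We first state the exact order of what step sizes can achieve. For $L,D>0$, let

$$\mathcal E_N(L,D)=\sup_{\mathcal F,\,x_0}\ \inf_{\lambda_n,\alpha_n\ge0}\|\mathcal F(x_N)\|,$$

where $x_N$ is generated by (1.2). The supremum runs over monotone $L$-Lipschitz operators on Euclidean spaces of any dimension, and over points $x_0$ within distance $D$ of a zero. The steps are optimized separately for each problem.

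**Corollary 4.1.** *For all $N\ge1$,*

$$\sqrt{c_0}\,\frac{LD}{\sqrt N}\ \le\ \mathcal E_N(L,D)\ \le\ \frac{2LD}{\sqrt{N+1}}.$$

*Proof.* For the lower bound, take $\mathcal F$ and $x_0$ from Theorem 3.7 (i), and use the operator $x\mapsto LD\,\mathcal F(x/D)$ with starting point $Dx_0$. The upper bound is Lemma 2.1. ∎

**Example 4.1. (Line search methods)** The operator of Theorem 3.6, with $\mathcal C=\mathcal H$, satisfies assumptions A1 and A2 of [18]. On this problem, the following methods have the form (1.2) whenever their steps are nonnegative.

- Algorithm 1 of [18] and Khobotov's method [11] have this form directly.
- In Algorithm 2 of [18] and the subgradient extragradient method [4], the auxiliary half-space is all of $\mathcal H$.
- Tseng's update [20] is $y_n-\lambda_n(\mathcal F(y_n)-\mathcal F(x_n))=x_n-\lambda_n\mathcal F(y_n)$.
- The projection and contraction direction [8] is $x_n-y_n-\lambda_n(\mathcal F(x_n)-\mathcal F(y_n))=\lambda_n\mathcal F(y_n)$.
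- The hyperplane methods [9, 19] search along the ray $x_n-\lambda\mathcal F(x_n)$ and then move along $-\mathcal F(y_n)$.

No change of their step size rules that keeps the steps nonnegative can reduce the worst-case order $\varepsilon^{-2}$ of the number of iterations needed for a residual $\varepsilon$. The problem itself allows a faster rate. From the same starting point, Halpern's iteration for the nonexpansive mapping $I-2\mathcal F$ gives $\|\mathcal F(x_N)\|\le1/(N+1)$ [14].

**Example 4.2. (Power-law steps)** The schedule of [22, Theorem 1] is

$$\lambda_n=\alpha_n=\kappa(1-\omega_n)^{-1/\beta},$$

where $\kappa>0$, $3/2<\beta<8/5$, and $(\omega_n)$ is the base-two van der Corput sequence. For a suitable $\kappa$, it gives the residual $O(N^{-1/\beta})$ on biaffine problems.

Apply it to our operator, from the starting point of Theorem 3.6 (ii). Let $2^j$ be the smallest power of two that is at least $N^{\beta/2}$. If $n\equiv-1\pmod{2^j}$, then $1-\omega_n\le2^{-j}$, so $\alpha_n^2\ge\kappa^2N$. There are at least $\lfloor N^{1-\beta/2}/2\rfloor$ such indices below $N$. Each contributes a factor of at least $(1+2\kappa^2)^{1/80}$ to (3.16). Thus, for every $\kappa>0$, there is $c_1>0$ such that

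$$\|\mathcal F(x_N)\|\ge\exp\big(c_1N^{1-\beta/2}\big)$$

for all large $N$. By Theorem 3.7 (ii), the same divergence occurs on a smooth convex–concave problem in a Hilbert space.

## 5. CONCLUSION

For unconstrained monotone Lipschitz problems of unrestricted dimension, the best nonnegative step sizes for the extragradient method, even when chosen for the particular problem, give the same worst-case residual order as a constant step. One firmly nonexpansive operator shows this for all step size rules, and the conclusion extends to smooth convex–concave problems. A better worst-case order on these classes therefore requires leaving the form (1.2), for instance by anchoring. Our proof uses the signs of both steps and a dimension that grows with $N$, so it leaves open the cases of arbitrary real steps and of fixed dimension.
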